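# The Price of Edge-Based Coordination in Small-Cell Caching: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-based caching algorithms describe a small-cell network by a few rewards per file on each edge of a coordination graph. This paper asks how much of the optimal delay reduction such a description can guarantee, even when it is learned exactly and used in the best possible way. Suppose that each user can reach at most $\Delta$ small base stations (SBSs), and that the reward of every group of at most $k$ SBSs is known. Edges are the case $k=2$. We prove that the optimal worst-case approximation factor is $\sqrt\Delta/(2k)+O(1)$, uniformly in $\Delta$, $k$ and the cache size. Estimating the reward by approximate inclusion–exclusion and then maximizing the estimate guarantees only a factor of order $\Delta/k^2$. Our upper bound comes from a distributed algorithm that shortlists files by coordinate ascent and then randomizes by water-filling. The lower bound also holds when the reward assignment may use the delays and ranks of the SBSs in a group. In planar networks, we show that edges achieve a factor $O(\Delta^{1/4})$, whereas single SBSs still lose $\sqrt\Delta/2+O(1)$.

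## I. Introduction

When neighboring SBSs serve common users, the benefit of caching a file at one SBS depends on what the others cache. A table of all joint rewards is exponentially large. A standard remedy is to keep rewards only on the vertices and edges of a coordination graph [1].

Xu, Tao and Shen [2] apply this idea to caching with unknown user preference. Their edge-based reward assignment divides the reward of a serving SBS equally among its edges to the SBSs that are nearer to the user. Each edge is then treated as a bandit arm. The resulting algorithm performs best in their stationary simulations, but they give no guarantee for it. This raises a question that precedes the choice of a learning rule: *if the edge rewards were known exactly, how good a cache placement could be obtained from them?*

The closest earlier results concern estimation. Linial and Nisan [3] show that, for $k\le\sqrt n$, the intersections of at most $k$ out of $n$ sets determine the size of the union up to a factor $\Theta(n/k^2)$. Applying their estimator to each file and maximizing it gives an $O(\Delta/k^2)$ approximation for caching when $k\le\sqrt\Delta$. Gao and Gao [4] recently proved lower bounds for estimation, and for choosing between two families of sets, under adaptive intersection queries. For optimization, Downie, Gharesifard and Smith [5] study general submodular functions with $k$-wise information. They show that a factor $n/k$ can be lost when $n$ elements are selected, and give guarantees that depend on curvature. To our knowledge, the optimal factor for coverage rewards such as the caching reward [6] has not been determined.

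The main contributions are as follows.

- We determine the optimal factor up to an additive constant. It lies between $\sqrt\Delta/(2k)-1/4$ and $\sqrt\Delta/(2k)+5$. The loss in placement is therefore only of the order of the square root of the uncertainty in the reward.
- We give an algorithm attaining the upper bound. For $k=2$, it stores one number per vertex or edge and per file, and communicates only along edges. It tolerates estimation errors and can be learned online.
- We extend the lower bound to reward assignments that depend on delays and ranks. We also show that maximizing the equal-split rewards of isolated edges can lose a factor $\Delta/12$.
- For planar networks, we show that edges reduce the exponent of $\Delta$ from $1/2$ to at most $1/4$.

Sections II and III give the model and the main theorem. Sections IV and V treat general and planar networks, respectively. Section VI concludes, and the longer proofs are in the appendices.

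*Notations:* $\mathbb I\{\cdot\}$ is the indicator function, $\mathbf e_i$ is the $i$-th unit vector, and $T_k$ is the Chebyshev polynomial defined by $T_k(\cos y)=\cos ky$.

## II. System Model

### A. Network and Cache Model

We use the stationary model of [2]. There are finite sets $\mathcal M$, $\mathcal U$ and $\mathcal F$ of SBSs, users and files, with $M=|\mathcal M|$. User $u$ has a set $\mathcal M_u$ of at most $\Delta$ neighbor SBSs. Two SBSs are adjacent in the coordination graph if they have a common user. Until Section V, the neighbor sets and delays are arbitrary, as in [6].

Each SBS caches at most $S$ files, where $S\ge1$ is fixed. For a placement $\mathbf A$, let $A_f$ be the set of SBSs that cache file $f$. We may add files that nobody requests, so the library can be assumed as large as needed.

### B. Service Model

In each time slot, user $u$ requests file $f$ with probability $p_{u,f}$, where $\sum_f p_{u,f}\le1$. Slots are independent. If SBS $m\in\mathcal M_u$ serves the request, the delay saved relative to the core network is $w_{m,u}=d_0-d_{m,u}>0$.

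Let $j_{m,u}$ be the rank of $m$ in $\mathcal M_u$ by increasing delay, with ties broken in a fixed order. For $m\notin\mathcal M_u$, put $w_{m,u}=0$ and $j_{m,u}=\infty$. A request is served by the best-ranked neighbor that caches the file. The expected rewards are therefore

$$R_f(B)=\sum_u p_{u,f}\max_{m\in B}w_{m,u},\qquad R(\mathbf A)=\sum_f R_f(A_f),$$

with $R_f(\emptyset)=0$. Let $R^*=\max_{\mathbf A}R(\mathbf A)$.

### C. Information Model

The *order-$k$ table* consists of the values $R_f(B)$ for all $f$ and all $|B|\le k$.

The *extended order-$k$ table* consists of all sums

$$\sum_u p_{u,f}\,\psi\big((w_{m,u},j_{m,u})_{m\in B}\big),\qquad |B|\le k,\tag{1}$$

where $\psi$ is an arbitrary function. It contains the order-$k$ table.

For $k=2$, the extended table also contains the mean edge rewards of [2] under independent random exploration. Suppose that $m$ caches $f$, that $n$ does not, and that every other SBS caches $f$ independently with probability $\gamma$. The means on the self edge and on the edge $(m,n)$ are

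$$q_{m,m,f}=\sum_{u:\,j_{m,u}=1}p_{u,f}w_{m,u},\qquad q_{m,n,f}=\sum_{u:\,j_{n,u}<j_{m,u}<\infty}p_{u,f}w_{m,u}\frac{(1-\gamma)^{j_{m,u}-2}}{j_{m,u}-1}.\tag{2}$$

Both have the form (1). The case $\gamma=0$ measures each edge in isolation.

## III. Problem Formulation

An *order-$k$ policy* knows the order-$k$ table and everything about the network except the preferences $p_{u,f}$. It outputs a possibly random placement and has unlimited computing power. In a caching system, a random placement can be implemented by time sharing.

The *price of order $k$*, denoted by $\Pi_k(\Delta)$, is the infimum of all $\rho$ for which some order-$k$ policy satisfies $R^*\le\rho\,\mathbb E R(\mathbf A)$ on every network with $\max_u|\mathcal M_u|\le\Delta$.

**Theorem 1.** *For all positive integers $k$, $\Delta$ and $S$,*

$$\frac{\sqrt\Delta}{2k}-\frac14\;\le\;\Pi_k(\Delta)\;\le\;\frac{\sqrt\Delta}{2k}+5.$$

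*The same bounds hold for policies that know the extended table.*

The theorem follows from Theorems 2 and 3 below. For fixed $k$ and large $\Delta$, it says that groups of size $k$ guarantee asymptotically $k$ times as much as single SBSs.

We first rewrite the reward as a coverage function. For a nonempty set $N\subseteq\mathcal M$, let

$$\mu_f(N)=\sum_u p_{u,f}\int_0^\infty\mathbb I\big\{\{m:w_{m,u}\ge y\}=N\big\}\,dy.$$

These weights are nonnegative and vanish when $|N|>\Delta$. All sums over $N$ below are restricted to $\mu_f(N)>0$. Since a maximum is at least $y$ exactly when one of its terms is,

$$R_f(B)=\sum_N\mu_f(N)\,\mathbb I\{N\cap B\ne\emptyset\}.\tag{3}$$

For nonempty $B$, inclusion–exclusion gives

$$I_f(B):=\sum_{N\supseteq B}\mu_f(N)=\sum_{\emptyset\ne B'\subseteq B}(-1)^{|B'|+1}R_f(B').\tag{4}$$

Thus the order-$k$ table determines the overlaps $I_f(B)$ for $|B|\le k$. An overlap is zero unless $B$ is a clique of the coordination graph.

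## IV. Cache Strategy in General Networks

The table cannot always reveal whether many SBSs would serve different users or the same ones. The algorithm hedges between these cases in two stages. Each SBS first selects a shortlist that is larger than its cache, and then chooses caching probabilities on that list. Throughout this section,

$$\Lambda=\left\lceil\frac{\sqrt\Delta}{2k}\right\rceil,\qquad D=4\Lambda^2k^2\ge\Delta.$$

### A. Shortlisting by Coordinate Ascent

An SBS discounts a user according to the number $s$ of other SBSs that shortlist the same file for that user. The discount is the polynomial

$$g(s)=\frac{2\Lambda^2}{s}\left[1-T_k\!\left(1-\frac{2s}{D}\right)\right],$$

which has degree $k-1$.

**Lemma 1.** *For $0\le s\le D$,*

$$0\le g(s)\le1,\qquad s\,g(s)\le4\Lambda^2,\qquad 1-g(s)\le\frac{s}{12\Lambda^2}.$$

*Proof.* See Appendix A. ∎

Each SBS $m$ keeps a list $L_m$ of $4\Lambda S$ files. Let $Y_f=\{m:f\in L_m\}$. The *score* of file $f$ at SBS $m$ is

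$$G_{m,f}=\sum_{N\ni m}\mu_f(N)\,g\big(|(N\cap Y_f)\setminus\{m\}|\big).\tag{5}$$

Writing $g(s)=\sum_{i<k}c_i\binom si$, we obtain

$$G_{m,f}=\sum_{B\subseteq Y_f\setminus\{m\},\ |B|<k}c_{|B|}\,I_f(B\cup\{m\}),\tag{6}$$

so the score can be computed from the table. For $k=2$, we have $g(s)=1-s/D$ and

$$G_{m,f}=R_f(\{m\})-\frac1D\sum_{n\in Y_f\setminus\{m\}}I_f(\{m,n\}).$$

This is the pessimistic pairwise marginal of [5] with its overlap penalty divided by $D$.

Consider the potential

$$\Phi=\sum_f\sum_{B\subseteq Y_f,\ 1\le|B|\le k}c_{|B|-1}I_f(B).$$

Replacing $f$ by $f'$ in $L_m$ changes $\Phi$ by $G_{m,f'}-G_{m,f}$. Hence improving replacements terminate, even if the overlaps are estimates. This is Rosenthal's potential [7]. The idea of running local search on a designed objective is known from covering games [8] and maximum coverage [9].

### B. Randomization by Water-Filling

**Lemma 2.** *Let $|L|=4\Lambda S$ and $G_f\ge0$ for $f\in L$. There exist $\theta\ge\min_{f\in L}G_f$ and $z_f\in[0,1]$ with $\sum_{f\in L}z_f=\Lambda S$ such that, for every $f\in L$,*

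$$(1-z_f)G_f\le\theta,\qquad \theta z_f\le\min\{z_f,\tfrac14\}\,G_f.$$

*Proof.* See Appendix A, which constructs $z_f=\max\{1-\theta/G_f,\zeta\}$ for a suitable floor $\zeta$. ∎

Put $\Lambda'=\Lambda+1/(3\Lambda)$. The complete procedure is as follows.

**Algorithm 1: Shortlist and Randomize** (tolerance $\eta\ge0$)

1. Initialize the lists $L_m$ arbitrarily.
2. While $G_{m,f'}>G_{m,f}+\eta$ for some $m$, $f\in L_m$ and $f'\notin L_m$, replace $f$ by $f'$ in $L_m$.
3. Each SBS $m$ applies Lemma 2 to the scores on its list and obtains $\theta_m$ and $z_{m,f}$. Negative estimated scores are first replaced by zero.
4. Independently of the others, each SBS $m$ caches a random $S$-subset of $L_m$ that contains $f$ with probability
$$x_{m,f}=\frac1{\Lambda'}\left(z_{m,f}+\frac1{12\Lambda^2}\right).$$

These probabilities lie in $[0,1]$ and sum to $S$, so such a subset can be drawn by systematic sampling, as in [10].

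**Theorem 2.** *Suppose that Algorithm 1 computes its scores by (6) from estimated overlaps, and that each score has error at most $\varepsilon$. Then*

$$R^*\le(\Lambda+4)\,\mathbb E R(\mathbf A)+MS(\eta+2\varepsilon).$$

*Proof.* See Appendix B. ∎

Taking $\eta=\varepsilon=0$ gives the upper bound of Theorem 1.

A positive tolerance bounds the running time. Let $v=\max_{m,f}R_f(\{m\})\le R^*$. With an exact table, Lemma 1 gives $0\le\Phi\le4\Lambda MSv$. The choice $\eta=\delta v/(MS)$ therefore needs at most $4\Lambda M^2S^2/\delta$ replacements and gives the factor $(\Lambda+4)/(1-\delta)$. For fixed $k$, the algorithm runs in polynomial time.

### C. Online Learning

**Corollary 1.** *Fix the network and $k$. There is a bandit algorithm that keeps one average per file and per clique of size at most $k$, and whose expected reward over $T$ slots is at least*

$$\frac{TR^*}{\Lambda+4}-O\big(T^{2/3}\sqrt{\log T}\big).$$

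*Proof.* For each such clique $B$ and each file $f$, cache $f$ exactly at $B$ for $\lceil T^{2/3}\rceil$ slots and average the observed rewards. Then run Algorithm 1 with $\eta=0$ and use its output in the remaining slots. The scores are fixed linear combinations of the averages. By Hoeffding's inequality, $\varepsilon=O(T^{-1/3}\sqrt{\log T})$ with probability at least $1-1/T$. Theorem 2 gives the claim. ∎

### D. Limit of Low-Order Reward Assignment

The lower bound uses two demand patterns with the same table. In one, every SBS has its own users. In the other, nearly all of the apparent reward comes from common users.

**Lemma 3.** *There are nonnegative measures $\nu_0,\nu_1$ on $\{0,1\}^\Delta$ with the same marginals on every set of at most $k$ coordinates, such that:*

- *$\nu_1$ is the sum of a unit mass at each $\mathbf e_i$ and a measure of total mass $k^2$;*
- *$\nu_0$ is the sum of a mass $\Delta$ at the zero vector and a measure of total mass $k^2$.*

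*Proof.* See Appendix C. ∎

Lemma 3 is an explicit form of the Chebyshev obstruction of [3]. Mixtures of product measures with matching moments are also used in [4]. We embed these measures in a network in which delays and ranks give no further information.

**Theorem 3.** *No policy that knows the extended order-$k$ table guarantees a factor smaller than $\sqrt\Delta/(2k)-1/4$. This remains true if $\sum_fp_{u,f}=1$ is required for every user.*

*Proof.* See Appendix C. ∎

The best factor obtainable from edges is thus $\sqrt\Delta/4+O(1)$. Directly maximizing the equal-split objective

$$Q(\mathbf A)=\sum_f\sum_{m\in A_f}\Big(q_{m,m,f}+\sum_{n\notin A_f}q_{m,n,f}\Big)$$

can be much worse.

**Lemma 4.** *Let $\gamma=0$ in (2), let $S=1$, and let $\Delta$ be a multiple of $4$. Then the worst-case factor of maximizing $Q$ is at least $\Delta/12$.*

*Proof.* See Appendix D. ∎

These lower bounds concern edge means that are fixed by the network. The online algorithm of [2] keeps updating its averages under its own placements, so those averages can carry higher-order information, and Theorem 3 does not apply to it. The theorem shows that any better guarantee on general networks must use information beyond the fixed edge means.

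## V. Cache Strategy in Planar Networks

The networks in Theorem 3 have unrestricted coverage patterns, while the simulations in [2] use disks in the plane. We call a network *planar* if it satisfies three conditions:

- SBSs and users are points of $\mathbb R^2$.
- $w_{m,u}=\varphi(\|m-u\|)$, where $\varphi$ is nonincreasing and vanishes beyond the communication distance $l_c$.
- Every closed disk of radius $l_c$ contains at most $\Delta$ SBSs.

Let $\Pi_k^{\rm pl}(\Delta)$ be the price for this class. Here a policy knows the positions and the ordinary order-$k$ table.

**Theorem 4.** *For every cache size $S$,*

$$\Pi_1^{\rm pl}(\Delta)=\frac{\sqrt\Delta}{2}+O(1),\qquad \Pi_2^{\rm pl}(\Delta)=O(\Delta^{1/4}),\qquad \Pi_3^{\rm pl}(\Delta)=1.$$

*The implied constants are absolute.*

*Proof.* See Appendix E. ∎

The last equality is essentially the short inclusion–exclusion formula for disks of Naiman and Wynn [11], and is included for comparison. The middle bound combines shortlisting with low-crossing matchings [12]. It shows that edges improve the exponent in the plane, although they gain only a factor of two in general networks.

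We make no running-time claim for the last two parts of Theorem 4. We do not know whether the exponent $1/4$ is optimal, or even whether $\Pi_2^{\rm pl}$ is unbounded.

## VI. Conclusion

We determined how much caching reward can be guaranteed from the rewards of groups of at most $k$ SBSs. The optimal factor is $\sqrt\Delta/(2k)+O(1)$. It is attained by coordinate ascent on enlarged lists followed by independent randomization, and reward assignments based on delays and ranks cannot improve it. Planar geometry makes edges substantially more informative, and their exact price in the plane remains open.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* We use $T_k(1)=1$, $T_k'(1)=k^2$, and the classical bounds [13]

$$|T_k|\le1,\qquad |T_k'|\le k^2,\qquad |T_k''|\le k^2(k^2-1)/3\qquad\text{on }[-1,1].$$

Let $h(s)=s\,g(s)$. Then $h(0)=0$ and $h'(s)=T_k'(1-2s/D)/k^2$, so $g(0)=h'(0)=1$. On $[0,D]$,

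$$0\le h\le4\Lambda^2,\qquad |h'|\le1,\qquad |h''|\le\frac{2(k^2-1)}{3D}\le\frac1{6\Lambda^2}.$$

Hence $s-s^2/(12\Lambda^2)\le h(s)\le s$, and all three claims follow. ∎

*Lemma 2.* For $\theta\ge0$, put $z_f^0=1-\theta/G_f$ if $G_f>\theta$, and $z_f^0=0$ otherwise. The sum $\sum_fz_f^0$ is continuous and nonincreasing in $\theta$, and is eventually zero. Choose the least $\theta\ge\min_fG_f$ for which this sum is at most $\Lambda S$.

If the sum equals $\Lambda S$, let $\zeta=0$. Otherwise $\theta=\min_fG_f$, and we choose $\zeta\in(0,1/4]$ with $\sum_f\max\{z_f^0,\zeta\}=\Lambda S$. This is possible because $|L|/4=\Lambda S$.

Set $z_f=\max\{z_f^0,\zeta\}$. Then $(1-z_f)G_f\le(1-z_f^0)G_f\le\theta$. The second inequality is trivial if $z_f=0$. If $z_f=z_f^0>0$, then

$$\theta z_f=z_f(1-z_f)G_f\le\min\{z_f,\tfrac14\}G_f.$$

If $z_f=\zeta>0$, the inequality follows from $z_f\le1/4$ and $\theta\le G_f$. ∎

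## Appendix B: Proof of Theorem 2

Here $G_{m,f}$ denotes the true score (5) for the final lists. It is nonnegative, so truncating its estimate at zero keeps the error at most $\varepsilon$. Put $z_{m,f}=x_{m,f}=0$ for $f\notin L_m$. For each pair $(f,N)$, define

$$s=|N\cap Y_f|,\qquad \tau=\Lambda'\sum_{m\in N}x_{m,f}=\sum_{m\in N}z_{m,f}+\frac{s}{12\Lambda^2}.$$

We bound both the achieved reward and the optimum in terms of $\tau$.

*1) Achieved reward.* Let $t=\tau/\Lambda'$. By independence, some SBS in $N$ caches $f$ with probability at least $1-e^{-t}\ge t/(1+t)$. By (3),

$$\mathbb E R(\mathbf A)\ge\sum_{f,N}\mu_f(N)\frac{\tau}{\tau+\Lambda'}.\tag{7}$$

*2) Optimal reward.* For every $m$ and $f$,

$$(1-z_{m,f})G_{m,f}\le\theta_m+\eta+\varepsilon.\tag{8}$$

For $f\in L_m$, this follows from Lemma 2. For $f\notin L_m$, it follows from the stopping rule, since $\theta_m$ is at least the smallest truncated estimate on $L_m$.

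For $m\in N$, write $g_m=g(|(N\cap Y_f)\setminus\{m\}|)$. By Lemma 1,

$$1-(1-z_{m,f})g_m\le z_{m,f}+(1-g_m)\le\tau,$$

and the left side is also at most $1$. Therefore, for an optimal placement $\mathbf A^*$,

$$\mathbb I\{N\cap A_f^*\ne\emptyset\}\le\min\{1,\tau\}+\sum_{m\in N\cap A_f^*}(1-z_{m,f})g_m.$$

Multiply by $\mu_f(N)$ and sum over $f$ and $N$. By (5), the last term becomes $\sum_f\sum_{m\in A_f^*}(1-z_{m,f})G_{m,f}$. Each SBS caches at most $S$ files, so (8) gives

$$R^*\le\sum_{f,N}\mu_f(N)\min\{1,\tau\}+S\sum_m\theta_m+MS(\eta+\varepsilon).\tag{9}$$

*3) Water levels.* By Lemma 2,

$$S\theta_m=\frac1\Lambda\sum_{f\in L_m}\theta_mz_{m,f}\le\frac1\Lambda\sum_{f\in L_m}\min\{z_{m,f},\tfrac14\}G_{m,f}+S\varepsilon.$$

Summing over $m$ and substituting (5),

$$S\sum_m\theta_m\le\frac1\Lambda\sum_{f,N:\,s\ge1}\mu_f(N)\,g(s-1)\sum_{m\in N\cap Y_f}\min\{z_{m,f},\tfrac14\}+MS\varepsilon.$$

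The inner sum is at most $\min\{\tau,s/4\}$. Lemma 1 gives $g(s-1)\le1$ and $s\,g(s-1)\le4\Lambda^2+1$. With $\tau_1=\Lambda^2+1/4$, inequality (9) becomes

$$R^*\le\sum_{f,N}\mu_f(N)\left[\min\{1,\tau\}+\frac{\min\{\tau,\tau_1\}}{\Lambda}\right]+MS(\eta+2\varepsilon).\tag{10}$$

*4) Comparison.* Terms with $\tau=0$ vanish in both (7) and (10). For $\tau>0$, the ratio of corresponding terms is

$$\rho(\tau)=\left[\min\{1,\tau\}+\frac{\min\{\tau,\tau_1\}}\Lambda\right]\left(1+\frac{\Lambda'}\tau\right).$$

This function increases on $(0,1]$ and decreases on $[\tau_1,\infty)$. On $[1,\tau_1]$, it equals the convex function $1+\Lambda'/\Lambda+\tau/\Lambda+\Lambda'/\tau$. Its maximum is therefore attained at $1$ or at $\tau_1$. Using $\Lambda'/\tau_1\le4/(3\Lambda)$,

$$\rho(1)=\Lambda+2+\frac4{3\Lambda}+\frac1{3\Lambda^2},\qquad \rho(\tau_1)\le\Lambda+2+\frac1{4\Lambda}+\frac4{3\Lambda}+\frac1{3\Lambda^2}.$$

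Both are less than $\Lambda+4$. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 3

*Lemma 3.* Let $\xi_l=(1-\cos(l\pi/k))/2$ for $l=0,\dots,k$, and let $\ell_l$ be the Lagrange basis polynomials for these nodes. Since $0=\xi_0<\dots<\xi_k=1$, the derivatives

$$\ell_0'(0)=-\sum_{i\ge1}\frac1{\xi_i},\qquad \ell_l'(0)=\frac1{\xi_l}\prod_{i\ne0,l}\frac{\xi_i}{\xi_i-\xi_l}\quad(l\ge1)$$

have signs $(-1)^{l+1}$. With $\beta_l=|\ell_l'(0)|$, every polynomial $P$ of degree at most $k$ satisfies

$$P'(0)=\sum_{l\text{ odd}}\beta_lP(\xi_l)-\sum_{l\text{ even}}\beta_lP(\xi_l).\tag{11}$$

The polynomial $(1-T_k(1-2\xi))/2$ equals $1$ at odd nodes and $0$ at even nodes, and has derivative $k^2$ at zero. Thus the odd weights sum to $k^2$. Taking $P=1$ shows that the even weights do too.

Let $\mathrm{Ber}_\xi$ be the law of $\Delta$ independent bits of mean $\xi$, and let $\delta_{\mathbf b}$ be the unit mass at $\mathbf b$. Define

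$$\nu_1=\sum_{i=1}^\Delta\delta_{\mathbf e_i}+\sum_{l\text{ even}}\beta_l\,\mathrm{Ber}_{\xi_l},\qquad \nu_0=\Delta\,\delta_{\mathbf 0}+\sum_{l\text{ odd}}\beta_l\,\mathrm{Ber}_{\xi_l}.$$

If $\psi$ depends on at most $k$ bits, then $P(\xi)=\int\psi\,d\mathrm{Ber}_\xi$ has degree at most $k$, and $P'(0)=\sum_i[\psi(\mathbf e_i)-\psi(\mathbf 0)]$. Identity (11) now states that $\int\psi\,d\nu_1=\int\psi\,d\nu_0$. ∎

*Theorem 3.* Put $y=\sqrt\Delta/k$, $K=\lceil y\rceil$ and $\kappa=1/(KS(\Delta+k^2))$.

*1) Construction.* The network has $J$ clusters of $\Delta$ local SBSs each, together with $\Delta$ shared SBSs. Each cluster has one user for every $\mathbf b\in\{0,1\}^\Delta$. The neighbor of rank $i$ of this user is the $i$-th local SBS of its cluster if $b_i=1$, and the $i$-th shared SBS otherwise. Every user thus has exactly $\Delta$ neighbors. All their savings $w_{m,u}$ equal $1$.

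Each cluster has its own $K$ groups of $S$ files, which are requested only within that cluster. One group in each cluster is *hidden*, chosen uniformly and independently. User $\mathbf b$ requests each hidden file of its cluster with probability $\kappa\nu_1(\mathbf b)$, and each other file of its cluster with probability $\kappa\nu_0(\mathbf b)$. These probabilities sum to at most $1$.

*2) Information.* Within a cluster, the pair $(w_{m,u},j_{m,u})$ for a given SBS $m$ depends on at most one bit of the user. By Lemma 3, every sum (1) is independent of the hidden groups. Hence so is the placement chosen by any policy.

*3) Rewards.* If every local SBS caches the hidden group of its cluster, the users $\mathbf e_i$ alone yield $\kappa J\Delta S$. Thus $R^*\ge\kappa J\Delta S$.

If $B$ consists of local SBSs in the cluster of $f$, then Lemma 3 gives

$$R_f(B)\le\kappa\big(k^2+|B|\,\mathbb I\{f\text{ is hidden}\}\big).$$

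Local SBSs of other clusters contribute nothing to $f$. The shared SBSs cache at most $\Delta S$ files in total, and each file is worth at most $\kappa(\Delta+k^2)$. Averaging over the hidden groups,

$$\mathbb E R(\mathbf A)\le\kappa JS\left(Kk^2+\frac\Delta K\right)+\kappa\Delta S(\Delta+k^2).\tag{12}$$

Some fixed choice of hidden groups also satisfies (12). Letting $J\to\infty$, the factor of the policy is at least

$$\frac1{K/y^2+1/K}\ge\frac{y^2}{2y+1}\ge\frac y2-\frac14.$$

*4) Normalization.* The unused probability $1-\sum_fp_{u,f}$ of each user does not depend on the hidden groups. Spread it evenly over $F'$ additional files. These files reveal nothing, and they add at most $MS|\mathcal U|/F'$ to any placement. This tends to zero as $F'\to\infty$. ∎

## Appendix D: Proof of Lemma 4

Write $\Delta=4n$. Take $3n$ shared SBSs and $J$ clusters of $n$ local SBSs, with all savings equal to $1$. Each cluster has one common user, whose neighbors are the shared SBSs followed in rank by the local SBSs of the cluster. This user requests a file specific to the cluster with probability $1$. Each local SBS also has a private user, who requests a private file with probability $1/3$. Hence $R^*\ge Jn/3$.

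Consider a maximizer of $Q$ and a cluster whose file $f$ is cached at no shared SBS. All but at most $3n$ clusters are of this kind. Suppose that a local SBS $m$ of this cluster does not cache $f$, and switch it to $f$. The switch has three effects on $Q$:

- The edges from $m$ to the shared SBSs gain at least $3n/(4n-1)>3/4$.
- The edges from farther local SBSs to $m$ lose at most $n/(3n)=1/3$.
- Dropping the previous file of $m$ loses at most $1/3$.

So $Q$ increases, which is a contradiction. All local SBSs of such a cluster therefore cache $f$, and the cluster yields reward $1$. The total reward is at most $J+n^2$. Letting $J\to\infty$ gives the factor $n/3=\Delta/12$. ∎

## Appendix E: Proof of Theorem 4

Since $\varphi$ is nonincreasing, every $N$ with $\mu_f(N)>0$ is the set of SBSs in some closed disk of radius at most $l_c$.

*1) Order one.* The upper bound follows from Theorem 2. For the lower bound, let $\varphi=1$ on $[0,l_c]$ and place $\Delta$ SBSs on a small circle. A user at the center reaches all of them. For each SBS, a private user at distance $l_c$ along the outward ray reaches only that SBS.

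Take $K=\lceil\sqrt\Delta\rceil$ groups of $S$ files, and hide one group uniformly at random. Hidden files are requested with probability $\kappa=1/(KS)$ by each private user. The other files are requested with probability $\kappa$ by the central user. Then $R_f(\{m\})=\kappa$ for all $m$ and $f$. Any policy earns at most $\kappa S(K+\Delta/K)$ on average, while $R^*\ge\kappa S\Delta$. As in Appendix C, the factor is at least $\sqrt\Delta/2-1/4$.

*2) Order two.* We use the following theorem of Chazelle and Welzl [12]; see also [14, Ch. 5]. There is an absolute constant $c$ such that any $n$ points in the plane have a matching that leaves at most one point unmatched, and in which every closed disk separates at most $c\sqrt n$ matched pairs.

Put $\lambda=\lceil\Delta^{1/4}\rceil$. Each SBS selects a list $L_m$ of $\lambda S$ files, and $Y_f$ is defined as before. As its score we use the optimistic pairwise marginal of [5],

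$$H_{m,f}=\min_{n\in Y_f\setminus\{m\}}\big[R_f(\{m,n\})-R_f(\{n\})\big],$$

with $H_{m,f}=R_f(\{m\})$ if there is no such $n$. The bracket is the total weight of the sets $N$ that contain $m$ but not $n$. The score does not depend on $L_m$.

Give SBS $m$ the payoff $\sum_{f\in L_m}H_{m,f}$. This finite game is determined by the order-two table, and it has a mixed equilibrium by Nash's theorem. The policy draws the lists independently from this equilibrium. Each SBS then independently caches a uniform $S$-subset of its list. With $s=|N\cap Y_f|$, the argument for (7) gives

$$\mathbb E R(\mathbf A)\ge\mathbb E\sum_{f,N}\mu_f(N)\frac{s}{s+\lambda}.\tag{13}$$

For $m\notin Y_f$, the score $H_{m,f}$ is at least the total weight of the sets $N$ that contain $m$ and avoid $Y_f$. Hence, for every choice of lists,

$$R^*\le\sum_{f,N}\mu_f(N)\,\mathbb I\{s\ge1\}+\sum_m\ \sum_{f\notin L_m:\,m\in A_f^*}H_{m,f}.\tag{14}$$

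In equilibrium, every list used by $m$ consists of $\lambda S$ files with the largest values of $\mathbb EH_{m,f}$. Any $S$ files outside the list therefore have at most $1/\lambda$ times the expected score of the list. Since $H_{m,f}$ is independent of $L_m$, the expectation of the last term in (14) is at most

$$\frac1\lambda\,\mathbb E\sum_f\sum_{m\in Y_f}H_{m,f}.$$

To bound this sum, partition the plane into half-open squares of side $l_c$. Each square contains at most $\Delta$ SBSs, and each disk of radius at most $l_c$ meets at most nine squares. Apply the matching theorem to the points of $Y_f$ in each square. Bound $H_{m,f}$ by choosing $n$ to be the partner of $m$, or by $R_f(\{m\})$ if $m$ is unmatched.

A set $N$ is then counted once for each member of $N\cap Y_f$ that is unmatched or whose partner lies outside $N$. With $c'=9(c+1)$, this gives

$$\sum_{m\in Y_f}H_{m,f}\le\sum_N\mu_f(N)\min\{s,c'\sqrt\Delta\}.$$

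Substitute this bound into the expectation of (14) and compare with (13) term by term. Terms with $s=0$ vanish. For $s\ge1$, the ratio is

$$\left(1+\frac{\min\{s,c'\sqrt\Delta\}}\lambda\right)\left(1+\frac\lambda s\right)\le2+\lambda+\frac{c'\sqrt\Delta}\lambda=O(\Delta^{1/4}).$$

*3) Order three.* We use the standard degree reduction for set systems of bounded VC dimension [15]. Let $b_m$ indicate whether SBS $m$ lies in a given disk. Disks have VC dimension three. Hence every set $B$ of four SBSs has a subset $B'$ such that

$$\prod_{m\in B'}b_m\prod_{m\in B\setminus B'}(1-b_m)=0$$

for all disks. This expresses $\prod_{m\in B}b_m$ through monomials of lower degree.

Repeated substitution, together with $b_m^2=b_m$, reduces $1-\prod_{m\in A_f}(1-b_m)$ to a multilinear polynomial of degree at most three. Its coefficients depend only on $A_f$ and the SBS positions. Its constant term is zero, because some disk contains no SBS. Summing against $\mu_f$ expresses $R_f(A_f)$ through the overlaps $I_f(B)$ with $|B|\le3$. The policy can therefore evaluate every placement and select an optimal one. ∎
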